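# Leakage with Short Summaries Exposes Few Individuals When Records Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-leakage differential privacy [20] describes the protection that remains once an exact statistic is taken as given. It does not measure the harm done by the statistic, alone or together with a private release. We bound both, for independent records and any statistic with *$\ell$-bit summaries*. This class contains everything computed by a deterministic, order-independent, one-pass algorithm with $\ell$ bits of memory. For example, $k$ counts fixed in advance have $\ell=k\log_2(n+1)$.

Let $\epsilon\le1$ and $\delta\le 1/100$. When such a statistic is published exactly, any two values of an individual's record are $(\epsilon,\delta)$-indistinguishable, except for certain exposed values. These are determined before the data is drawn, and in expectation only $O(\ell\log(1/\delta)/\epsilon^2)$ individuals hold one. For constant $\epsilon$ this bound is optimal. If an $(\epsilon,\delta)$-differentially private Gaussian mechanism for fixed linear queries is run on the same records, the joint release is $(\epsilon+\eta,3\delta)$-private in the same sense, with $O_{\epsilon,\eta}(\ell\log(1/\delta))$ exposed individuals. The results apply to an arbitrary database if individuals fail to respond independently at random.

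**Keywords and phrases** differential privacy, leakage, invariants, noiseless privacy, composition

## 1 Introduction and Related Work

Differential privacy (DP) [12] is a property of one mechanism, but private outputs are often published beside exact statistics of the same people. Ligett, Peale and Reingold [20] model this by pairing a mechanism $M$ with a *leakage function* $P$. Their bounded-leakage differential privacy (blDP) asks that $M$ be private conditional on the value of $P$.

An individual also needs to know what happens when both outputs are published. The conditional guarantee answers this if $P$ is itself differentially private [20, Theorem 4], which a nonconstant exact statistic is not. The guarantee can even be empty: if neighboring databases never share a value of $P$, every mechanism satisfies it [20, Example 18].

An exact statistic can reveal somebody's record, so no general guarantee can cover everyone. We ask how many people it must leave out, and whether the others can be protected with negligible $\delta$. Both applications in [20] lead to this question.

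**Application: Census Invariants.** The 2020 US Census published certain counts, called invariants, without noise. Formal accounts of that release compare databases that have the same invariants [1]. As [20] observes, these counts still contain errors, such as non-response. That randomness may protect individuals. However, the noisy measurements are taken on the same respondents, so they might help an observer remove it.

**Application: Many Studies of One Population.** In the "big world" of [20], many studies draw overlapping cohorts from one population, and even absence from a study is informative. Studies also publish exact information, such as cohort sizes. We want to know how these small disclosures accumulate.

### Our Contributions

We say that $P$ has *$\ell$-bit summaries* if any set of individuals can convey, in $\ell$ bits, everything about their records that matters to $P$ (Section 2). Our positive results assume independent records, a leakage function of this kind fixed in advance, and $\delta\le1/100$.

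Theorem 5 shows that, for $\epsilon\le 1$, publishing $P$ is $(\epsilon,\delta)$-private outside a set of record values held by at most $300\,\ell\ln(1/\delta)/\epsilon^2$ individuals in expectation. The records need not be identically distributed, and no individual needs to resemble any other. The bound is optimal for constant $\epsilon$, and counts show that the factor $1/\epsilon^2$ is needed up to logarithms (Proposition 6). Summary lengths add, so we obtain a non-adaptive composition theorem for exact statistics of a single database (Corollary 11).

Theorem 8 adds a Gaussian mechanism for any number of fixed linear queries. If it is $(\epsilon,\delta)$-DP, the joint release is $(\epsilon+\eta,3\delta)$-private with $O_{\epsilon,\eta}(\ell\log(1/\delta))$ exposed individuals. The hidden factor is $\exp(O((1+\epsilon)^4/\eta^3))$ in general. It is $O(1/\eta^2)$ under the usual calibration of the noise when $\epsilon$ is at most a small multiple of $\eta^{2/3}$.

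The important feature of both bounds is the factor $\log(1/\delta)$. A standard entropy argument shows that a short output reveals little about an average individual, but it gives a bound polynomial in $1/\delta$. That bound is empty in the usual regime $\delta<1/n$. The obstacle is real: an output of $O(\log n)$ bits can expose nearly everyone in this regime (Example 7).

Our proof divides the other individuals into blocks and lets the target join any one of them. The published output is the same whichever block she joins. The entropy argument says that a typical block hides her fairly well. Because the blocks are independent, the chance that many of them fail is exponentially small.

Section 6 treats the two applications. In particular, under independent non-response, the number of people exposed by $k$ fixed counts is nearly linear in $k$, whatever the database and the population size. Proofs are in the appendices.

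### Additional Related Work

Privacy that relies on uncertainty about the data was studied by Bhaskar et al. [5], Bassily et al. [4] and Desfontaines et al. [9], with results for particular statistics such as sums and histograms. Composition has been a persistent difficulty. The results of [5] restrict the queries or refresh the data between them. Breutigam and Reischuk [7] answer each query on its own part of the database. Li, Qardaji and Su [19] show that guarantees of this kind can fail to compose, even with a DP mechanism. To our knowledge, no earlier work bounds the number of exposed individuals logarithmically in $1/\delta$ and near-linearly in the number of arbitrary, overlapping exact counts.

Sampling is known to protect people who belong to a large crowd of interchangeable records [8, 17, 19]. Order-invariant cardinality sketches are private, on sufficiently large inputs, when their hash function is secret [10]. Feldman, McMillan and Talwar [15] analyze a noisy batch count released beside a subsampled Gaussian mechanism. Our non-response guarantee is a form of per-instance privacy [23].

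The ingredients of our proofs have precedents. The entropy step is in the spirit of Chang's inequality [18]. Obtaining approximate shift invariance of a sum from that of its independent parts is classical [22]. Averaging likelihood ratios over the position of a record is used in the analysis of shuffling [2] and random allocation [16]. Summaries for order-independent streaming computations appear in [14]. In our setting the curator does no shuffling or allocation, and the blocks exist only in the analysis.

## 2 Model

The database is $X=(X_1,\dots,X_n)$. The records are independent, and $X_i$ has finite support $\mathcal X_i$. A record may include the individual's own coins, such as whether she responded or was sampled. The leakage and the mechanism then share this randomness. Throughout, $0<\delta\le1/100$ and $L=\ln(1/\delta)$.

▶ **Definition 1.** *Two random variables $O,O'$ are* $(\epsilon,\delta)$-indistinguishable *if $\Pr[O\in E]\le e^\epsilon\Pr[O'\in E]+\delta$ for every event $E$, and likewise with $O$ and $O'$ exchanged.*

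A leakage function is any function $P$ on $\prod_i\mathcal X_i$. Fixing the records $x_T$ of a set $T\subseteq[n]$ leaves a function $P(x_T,\cdot)$ of the other records. We call this function the *summary* of $x_T$.

▶ **Definition 2** (Short summaries). *$P$ has* $\ell$-bit summaries *if, for every $T\subseteq[n]$, there are at most $2^\ell$ distinct functions $P(x_T,\cdot)$.*

▶ **Definition 3** (Gaussian mechanism). *A* Gaussian mechanism of sensitivity $\mu$ *is*
$$M(x)=\sum_i b_i(x_i)+N,\qquad N\sim\mathcal N(0,I_d),$$
*where the maps $b_i:\mathcal X_i\to\mathbb R^d$ are fixed, $\|b_i(u)-b_i(v)\|_2\le\mu$ for all $i,u,v$, and $N$ is independent of $X$.*

The exact privacy profile at sensitivity $\mu$ is [3]
$$\delta_\mu(\epsilon)=\mathbb E\big(1-e^{\epsilon-\mu^2/2-\mu Z}\big)_+,\qquad Z\sim\mathcal N(0,1).$$
It is nondecreasing in $\mu$, and $M$ is $(\epsilon,\delta_\mu(\epsilon))$-DP.

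The *release* $O$ is either $P(X)$ or $(P(X),M(X))$. We write $O_{i,u}$ for the release when $X_i$ is set to $u$.

▶ **Definition 4** (Exposure). *A release is* $(\epsilon,\delta)$-private with exposure $t$ *if there are sets $B_i\subseteq\mathcal X_i$ such that $\sum_i\Pr[X_i\in B_i]\le t$ and, for all $i$ and all $u,v\in\mathcal X_i\setminus B_i$, the releases $O_{i,u}$ and $O_{i,v}$ are $(\epsilon,\delta)$-indistinguishable.*

The sets $B_i$ may depend on the distribution of $X$. They do not depend on the realized database or on the output.

## 3 The Relationship Between Short Summaries and Privacy

### 3.1 When Is the Leakage Itself Private?

▶ **Theorem 5.** *Let the records be independent, let $P$ have $\ell$-bit summaries, and let $0<\epsilon\le1$. Then $P(X)$ is $(\epsilon,\delta)$-private with exposure $300\,\ell\ln(1/\delta)/\epsilon^2$.*

The dependence on each parameter is close to the best possible.

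▶ **Proposition 6.** *Let the records be independent fair bits.*

1. *For every integer $\ell\ge 1$ and $n\ge\ell\lfloor\log_2(1/\delta)\rfloor$, some $P$ with $\ell$-bit summaries requires exposure at least $\ell\lfloor\log_2(1/\delta)\rfloor/2$, for every $\epsilon$.*
2. *If $\epsilon\le1/20$ and $\delta\le(\epsilon/30)^2$, there are $k$ disjoint counts, each of $\Theta(L/\epsilon^2)$ records, that require exposure $\Omega(kL/\epsilon^2)$.*

A bound on the length of the output cannot replace the bound on summaries.

▶ **Example 7** (A short output is not enough). Take $r+2^r$ fair bits. The first $r$ name one of the others, and $P$ outputs that name and the named bit. For each of the last $2^r$ individuals $i$, the output $(i,1)$ has probability $2^{-r}$ if $X_i=1$ and probability zero otherwise. So for $\delta<2^{-r}$ the exposure is at least $2^{r-1}$, for every $\epsilon$.

This $P$ can be computed with $O(r)$ bits of memory if the name arrives first. It is also the result of $r+1$ adaptively chosen counts. Thus order-independence and non-adaptivity both matter.

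### 3.2 When Does a Mechanism Keep Its Guarantee?

Theorem 5 does not combine with the DP guarantee of $M$ by ordinary composition, because $M$ reveals information about the records that provide the protection. Nevertheless, a Gaussian mechanism keeps almost its full guarantee.

▶ **Theorem 8.** *Let the records be independent, let $P$ have $\ell$-bit summaries, and let $M$ be a Gaussian mechanism of sensitivity $\mu$ in any dimension. Let $0<\eta\le1$. Then $(P(X),M(X))$ is $(\epsilon+\eta,3\delta)$-private with exposure $C\ell\ln(1/\delta)$ in each of the following cases.*

1. *$\epsilon=\mu\sqrt{2\ln(1/\delta)}\le c\,\eta^{2/3}$, where $c>0$ is an absolute constant. Here $C=O(1/\eta^2)$.*
2. *$\epsilon\ge0$ is any value with $\delta_\mu(\epsilon)\le\delta$. Here $C=\exp\big(O((1+\epsilon)^4/\eta^3)\big)$.*

The theorem fails for general DP mechanisms, even for a Gaussian mechanism whose queries are chosen at random.

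▶ **Example 9** (A mechanism that chooses a target). Let $q$ be prime, and give a fair bit to each of the $n=q^2$ points of $\mathbb F_q^2$. Let $P$ count the ones on every line in $t\le q$ fixed directions. The mechanism picks and publishes a uniform point $i$. For each of the $t$ lines through $i$, it publishes $\mu$ times the sum of the *other* bits on that line, plus standard Gaussian noise. Each record affects at most one of these sums, so the mechanism is $(\epsilon,\delta_\mu(\epsilon))$-DP.

Subtraction gives the observer $t$ independent samples from $\mathcal N(\mu X_i,1)$. With $t=\lceil8(\epsilon'+2)/\mu^2\rceil$, thresholding their mean recovers $X_i$ with error at most $e^{-\epsilon'-2}$. Consider the event that $i$ is picked and the estimate is $1$. It shows that no individual has $(\epsilon',\delta')$-privacy for $\delta'<1/(2n)$.

For constant $\epsilon,\epsilon'>0$ and $\delta=n^{-2}$, we may take $\mu=\Theta(1/\sqrt{\log n})$. Then $\ell L=O(\sqrt n\log^3n)$, while the exposure at $(\epsilon',3\delta)$ is at least $n/2$.

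## 4 Properties

### 4.1 Which Statistics Have Short Summaries?

By *$k$ counts* we mean a function $\sum_i a_i(x_i)$, for arbitrary fixed maps $a_i:\mathcal X_i\to\{0,1\}^k$.

▶ **Lemma 10.**

1. *Any $k$ counts have $k\log_2(n+1)$-bit summaries.*
2. *Suppose a deterministic one-pass algorithm with $\ell$ bits of memory outputs $P(x)$ in whatever order it reads the pairs $(i,x_i)$. Then $P$ has $\ell$-bit summaries.*
3. *If each $P_j$ has $\ell_j$-bit summaries, then any function of $(P_1,\dots,P_k)$ has $\sum_j\ell_j$-bit summaries.*

The second item covers maxima, Bloom filters, and linear or cardinality sketches whose hash functions are fixed and public.

### 4.2 Composition

Theorem 5 and Lemma 10 give the following.

▶ **Corollary 11.** *Let $P_1,\dots,P_k$ be fixed in advance, where $P_j$ has $\ell_j$-bit summaries, and let $0<\epsilon\le1$. Publishing all of them on the same independent records is $(\epsilon,\delta)$-private with exposure $300(\sum_j\ell_j)L/\epsilon^2$.*

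For equal summary lengths and a fixed exposure, $\epsilon$ grows as $\sqrt k$, as it does under advanced composition for DP.

### 4.3 What if the Observer Knows Part of Each Record?

▶ **Proposition 12.** *Suppose the release also contains $z_j(X_j)$ for every $j$, where the $z_j$ are fixed functions. Theorems 5 and 8 still hold, with Definition 4 restricted to pairs $u,v$ satisfying $z_i(u)=z_i(v)$.*

## 5 Tools for Proving Privacy

A bar denotes an average over $g\in[m]$. Our first tool applies when the dependence of the output on a record can be confined to any one of several intermediate variables.

▶ **Lemma 13** (Averaging). *Let $O_u,O_v$ be defined on one probability space. Suppose that for each $g\in[m]$ and $w\in\{u,v\}$,*
$$O_w=F_g(V_g^w,W_g),$$
*where $W_g$ is independent of $V_g^w$. Let $p_g^w$ be the density of $V_g^w$ with respect to a common measure, and put $\psi_g=p_g^v(V_g^u)/p_g^u(V_g^u)$. Then, for every $\epsilon$ and every event $E$,*
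$$\Pr[O_u\in E]-e^\epsilon\Pr[O_v\in E]\le\mathbb E\big(1-e^\epsilon\bar\psi\big)_+ .\tag{1}$$

Only the lower tail of $\bar\psi$ matters. A variable $V_g^u$ that reveals the record completely merely contributes a zero to the average.

We now construct such variables. For Theorem 5, take all $b_j=0$. Fix an integer $m\ge1$ and a threshold $\theta>0$. For $i\in T\subseteq[n]$, define
$$S_T=P(X_T,\cdot),\qquad Y_T=\sum_{j\in T}b_j(X_j)+\frac{N}{\sqrt m},\qquad U_{i,T}=(X_{T\cap[i-1]},Y_T).$$
Let $K$ be the conditional distribution of $S_T$ given $U_{i,T}$. Let $K_w$ be its conditional distribution given $U_{i,T}$ and $X_i=w$. Both are functions of $U_{i,T}$. Put
$$\kappa_{i,T}(w)=\mathbb E\big[\mathrm{KL}(K_w\|K)\mid X_i=w\big].$$

▶ **Lemma 14** (Choosing blocks). *There are sets $B_i$ with $\sum_i\Pr[X_i\in B_i]\le m\ell/\theta$ and the following property. For all $i$ and $u,v\notin B_i$, there is a partition of $[n]\setminus\{i\}$ into possibly empty blocks $R_1,\dots,R_m$ such that, with $T_g=R_g\cup\{i\}$,*
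$$\frac1m\sum_g\big(\kappa_{i,T_g}(u)+\kappa_{i,T_g}(v)\big)\le2\theta.\tag{2}$$

Fix such $i,u,v$ and such a partition. Write the noise of $M$ as $\sum_gN_g/\sqrt m$, with independent standard Gaussians $N_g$. Let $V_g^w=(U_g^w,S_g^w)$ be the pair $(U_{i,T_g},S_{T_g})$, computed with $X_i=w$ and with $N_g$ in place of $N$. Let $W_g$ consist of the records and noise of the other blocks.

The pair $(V_g^w,W_g)$ determines the release by a rule that does not depend on $w$. To obtain $P$, evaluate the summary on the other records. To obtain $M$, add their contributions and their noise to $Y_{T_g}$. Hence (1) holds for $O_{i,u}$ and $O_{i,v}$. Moreover, $V_g^u$ is a function of $(X_{R_g},N_g)$, so these variables are independent across $g$.

Let $f_g^w>0$ be the density of $U_g^w$. Then $\psi_g=\Lambda_g\rho_g$, where
$$\Lambda_g=\frac{f_g^v(U_g^u)}{f_g^u(U_g^u)},\qquad\rho_g=\frac{K_v(S_g^u\mid U_g^u)}{K_u(S_g^u\mid U_g^u)}.$$
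The factor $\rho_g$ is the contribution of the leakage. The next lemma removes it.

▶ **Lemma 15** (Removing the leakage). *For every $A\ge1$, with probability at least $1-\delta$,*
$$\bar\psi\ \ge\ \frac1m\sum_g\min(\Lambda_g,A)-A\Big(12\theta+\frac{2L}m\Big).$$

What remains can be compared with Gaussian noise alone. Put
$$\Delta=b_i(u)-b_i(v),\quad\nu=\|\Delta\|_2\le\mu,\quad Z_g=\sqrt m\,\langle\Delta,N_g\rangle,\quad\Gamma_g=e^{-Z_g-m\nu^2/2}.$$
The $Z_g$ are independent with distribution $\mathcal N(0,m\nu^2)$.

▶ **Lemma 16** (Removing the data). *For every nonnegative convex function $\phi$ on $(0,\infty)^m$,*
$$\mathbb E\,\phi(\Lambda_1,\dots,\Lambda_m)\le\mathbb E\,\phi(\Gamma_1,\dots,\Gamma_m).$$

## 6 Applications

### 6.1 Census Invariants: Protection from Non-Response

Fix any database $x$, which the observer may know in full. Suppose each individual responds independently, with a probability in $[p,1-p]$, where $p>0$. Thus $X_i\in\{x_i,\bot\}$, where a missing record $\bot$ contributes nothing. Call $i$ *$(\epsilon,\delta)$-protected* if the releases with and without her response are $(\epsilon,\delta)$-indistinguishable.

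▶ **Corollary 17.** *In this model, publish any $k$ fixed counts of the respondents exactly.*

1. *For $0<\epsilon\le1$, all but $O(t\log t)$ individuals are $(\epsilon,\delta)$-protected, where $t=kL/(p\epsilon^2)$.*
2. *Suppose a Gaussian mechanism satisfying either case of Theorem 8 is also run on the respondents. Then all but $O(t\log t)$ individuals are $(\epsilon+\eta,3\delta)$-protected, where $t=CkL/p$.*

Neither bound depends on the population size or on the number of noisy measurements. For $p=1/2$, in the range of Proposition 6(2), the first is tight up to the factor $\log t$. It also complements reconstruction attacks [11]: on the order of $n$ counts can reveal a whole database, whereas $k$ counts expose only about $k$ people, up to factors depending on $p,\epsilon,\delta$ and $\log k$.

The unprotected set depends on $x$, so the conclusion is not worst-case DP. The corollary is also not a numerical certificate for the 2020 Census, which used discrete Gaussian noise and a large privacy budget.

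### 6.2 Many Studies: Accumulating Exact Disclosures

As in [20], suppose that individuals decide independently which studies to join. Let $X_i$ contain individual $i$'s data and her pattern of participation, and assume that these records are independent. Suppose that the studies are fixed in advance and that nobody joins more than $t$ of them.

Study $j$ publishes an exact statistic with $\ell_j$-bit summaries. It also publishes a sum with standard Gaussian noise, to which each participant contributes a vector of norm at most $\mu_0$. Together, the noisy sums form a Gaussian mechanism of sensitivity $2\mu_0\sqrt t$. Theorem 8 therefore applies with $\ell=\sum_j\ell_j$.

The privacy parameter is governed by the participation bound $t$. Further exact disclosures increase only the exposure. Since the pattern of participation is part of the record, the guarantee also covers inferences from absence.

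### 6.3 Tracing Attacks

Tracing attacks test whether a known record contributed to published statistics [13]. Theorem 5 limits such tests even at very small false-positive rates.

▶ **Corollary 18.** *Let the records be i.i.d., let $P$ be symmetric with $\ell$-bit summaries, and let $0<\epsilon\le1$. Suppose $\beta=300\,\ell L/(n\epsilon^2)<1$. Then, for all values $u$ outside a set of probability at most $\beta$, and all events $E$,*
$$\Pr[P(X)\in E\mid X_1=u]\le\frac{e^\epsilon}{1-\beta}\Pr[P(X)\in E]+\delta.$$

The attributes within a record may be correlated arbitrarily.

## 7 Future Directions

We do not know whether the factor $C$ in Theorem 8(2) can be made polynomial in $1+\epsilon$ and $1/\eta$. Our proof divides the noise into pieces that are each private, and so it does not cover Laplace noise. The exposed sets are defined through information quantities, and we give no efficient way to find them. It would be useful to compute them for structured invariants such as the margins of a table.

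## A Proofs for Section 5

Information is measured in nats. We use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$, which satisfies $h^2\le2$ and $h^2(p,q)\le\mathrm{KL}(p\|q)$.

**Proof of Lemma 13.** For each $g$, independence gives
$$\Pr[O_v\in E]=\int p_g^v(s)\Pr[F_g(s,W_g)\in E]\,ds\ \ge\ \mathbb E\big[\psi_g\mathbf 1\{O_u\in E\}\big].$$
The inequality discards the points where $p_g^u=0$. Averaging over $g$ shows that the left side of (1) is at most $\mathbb E[(1-e^\epsilon\bar\psi)\mathbf 1\{O_u\in E\}]$, which is at most the right side. ◀

**Proof of Lemma 14.** We have $\mathbb E\,\kappa_{i,T}(X_i)=I(X_i;S_T\mid X_{T\cap[i-1]},Y_T)$. By the chain rule, for every $T$,
$$\sum_{i\in T}\mathbb E\,\kappa_{i,T}(X_i)=I(X_T;S_T\mid Y_T)\le H(S_T)\le\ell.$$
Now let $T$ contain each individual independently with probability $1/m$, and put $\kappa_i(w)=\mathbb E_T[\kappa_{i,T}(w)\mid i\in T]$. Averaging over $T$ gives $\sum_i\mathbb E\,\kappa_i(X_i)\le m\ell$. Define $B_i=\{w:\kappa_i(w)>\theta\}$. Markov's inequality gives $\sum_i\Pr[X_i\in B_i]\le m\ell/\theta$.

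Given $u,v\notin B_i$, assign each $j\ne i$ to a uniformly random block, independently. Each $T_g$ then has the distribution of $T$ conditioned on $i\in T$. The left side of (2) has expectation $\kappa_i(u)+\kappa_i(v)\le2\theta$, so some partition satisfies (2). ◀

**Proof of Lemma 15.** Fix $g$. Abbreviate $\kappa_g(w)=\kappa_{i,T_g}(w)$, and evaluate $K,K_u,K_v$ at $U_g^u$. Because the records are independent, conditioning on $X_i=w$ is the same as setting $X_i=w$. Multiplication by $\Lambda_g$ changes the distribution of $U_g^u$ to that of $U_g^v$. Therefore
$$\mathbb E\,h^2(K_u,K)\le\kappa_g(u),\qquad\mathbb E\big[\Lambda_gh^2(K_v,K)\big]\le\kappa_g(v).\tag{3}$$

Put $\xi_g=1-\sqrt{\rho_g}\le1$ and $h_g=h(K_u,K_v)$. Given $U_g^u$, the summary $S_g^u$ has distribution $K_u$. Direct summation and the triangle inequality give
$$\mathbb E[\xi_g\mid U_g^u]=\tfrac12h_g^2,\qquad\mathbb E[\xi_g^2\mid U_g^u]\le h_g^2\le2h^2(K_u,K)+2h^2(K_v,K).\tag{4}$$

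Let $\lambda_g=\min(\Lambda_g,A)/A$, which is at most both $1$ and $\Lambda_g$. Let $\zeta_g=\lambda_g\xi_g\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, (3) and (4) imply
$$\mathbb E\,e^{\zeta_g}\le1+\tfrac32\mathbb E[\lambda_gh_g^2]\le\exp\big(3\kappa_g(u)+3\kappa_g(v)\big).$$
By independence and (2), $\mathbb E\,e^{m\bar\zeta}\le e^{6\theta m}$. Hence $\bar\zeta\le6\theta+L/m$ with probability at least $1-\delta$. Finally, $\rho_g=(1-\xi_g)^2\ge1-2\xi_g$, so
$$\psi_g\ge A\lambda_g\rho_g\ge\min(\Lambda_g,A)-2A\zeta_g.$$
Averaging over $g$ proves the lemma. ◀

**Proof of Lemma 16.** Consider the pair $(X_{R_g},Y_{T_g})$. The ratio of its density under $v$ to its density under $u$, evaluated at its value under $u$, is
$$\exp\Big(-\tfrac m2\big\|\Delta+N_g/\sqrt m\big\|_2^2+\tfrac12\|N_g\|_2^2\Big)=\Gamma_g.$$
The variable $U_g^w$ is the same function of this pair for $w=u$ and $w=v$. Hence $\Lambda_g=\mathbb E[\Gamma_g\mid U_g^u]$. Since the blocks are independent, also $\Lambda_g=\mathbb E[\Gamma_g\mid U_1^u,\dots,U_m^u]$. Now apply Jensen's inequality. ◀

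## B Proofs for Section 3

In each upper bound we choose $m$ and $\theta$, take the sets $B_i$ from Lemma 14, and bound the right side of (1) for an arbitrary ordered pair $u,v\notin B_i$. This gives both directions of Definition 1. We use the inequality $1-e^{-x}\ge0.63x$ for $0\le x\le1$, and the fact that $L>4$.

**Proof of Theorem 5.** With all $b_j=0$ we have $\Lambda_g=1$. Take $\theta=\epsilon/40$ and $m=\lceil20L/(3\epsilon)\rceil\le7L/\epsilon$. By Lemma 15 with $A=1$, with probability at least $1-\delta$,
$$\bar\psi\ge1-12\theta-2L/m\ge1-0.6\epsilon\ge e^{-\epsilon}.$$
Since $\bar\psi\ge0$ always, the right side of (1) is at most $\delta$. The exposure is at most $m\ell/\theta\le280\,\ell L/\epsilon^2$. ◀

**Proof of Theorem 8(1).** Take $\theta=\eta/600$ and $m=\lceil100L/\eta\rceil\le101L/\eta$. The exposure is $O(\ell L/\eta^2)$. Put
$$r=24\theta+4L/m\le0.08\eta,\qquad\gamma=m\mu^2\le51\epsilon^2/\eta\le51c^2\eta^{1/3},\qquad G_g=\min(\Gamma_g,2).$$
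The positive part of a constant minus a concave function is convex. So Lemma 15 with $A=2$, followed by Lemma 16, gives
$$\mathbb E\big(1-e^{\epsilon+\eta}\bar\psi\big)_+\le\delta+\mathbb E\big(1-e^{\epsilon+\eta}(\bar G-r)\big)_+ .\tag{5}$$

If $\nu=0$, then $\bar G=1$ and the last term vanishes. Assume $\nu>0$, and take $c$ small enough that $\gamma\le1/3$. Since $\mathbb E\,\Gamma_g=1$,
$$\mathbb E[1-G_g]\le\mathbb E\big[\Gamma_g\mathbf 1\{\Gamma_g>2\}\big]=\Pr\big[\mathcal N(m\nu^2/2,\,m\nu^2)>\ln2\big]\le e^{-1/(8\gamma)}.$$
This is $O(\gamma^3)=O(c^6\eta)$, and so is at most $\eta/100$ for small $c$. Also $\mathbb E(1-G_g)^2\le\mathbb E(1-\Gamma_g)^2\le e^\gamma-1\le\gamma e^\gamma$.

We use the following form of Bernstein's inequality [6, Theorem 2.10]. If independent variables are each at most $1$ and their second moments sum to at most $V$, then their sum exceeds its mean by $\sqrt{2VL}+L/3$ with probability at most $e^{-L}$. Applied to the variables $1-G_g$, it shows that with probability at least $1-\delta$,
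$$\bar G\ge1-\frac\eta{100}-\epsilon e^{\gamma/2}-\frac\eta{300}.$$
For small $c$ we have $\epsilon e^{\gamma/2}\le\epsilon+\epsilon\gamma\le\epsilon+\eta/100$. On this event, therefore, $\bar G-r\ge1-\epsilon-0.11\eta$.

For small $c$ we also have $e^{-\epsilon}\ge1/2$ and $\epsilon^2/2\le0.1\eta$. Hence
$$e^{-\epsilon-\eta}\le e^{-\epsilon}-0.3\eta\le1-\epsilon-0.2\eta.$$
So the integrand on the right of (5) vanishes with probability at least $1-\delta$. It is always at most $1+e^2r\le2$. Thus (5) is at most $3\delta$. ◀

**Proof of Theorem 8(2).** Here we use fewer blocks, so that each keeps enough noise, and we make the failure of a block much less likely.

*Parameters.* Put $D=2(1+\epsilon)^2$. We first show that $\mu^2L\le D$, for which we may assume $\mu>0$. For a standard Gaussian $Z$ and $t\ge 0$, Cauchy–Schwarz applied to $\frac12=\mathbb E[e^{tZ-t^2/2}\mathbf 1\{Z\ge t\}]$ gives $\Pr[Z\ge t]\ge e^{-t^2}/4$. Therefore
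$$\delta\ge\delta_\mu(\epsilon)\ge(1-e^{-1})\Pr[\mu Z\ge1+\epsilon]\ge e^{-2-(1+\epsilon)^2/\mu^2}.$$
Since $L-2\ge L/2$, the claim follows. Now set
$$m=\Big\lceil\frac{\eta L}{2D}\Big\rceil,\qquad\beta=\frac{\eta^2}{576D},\qquad\tau=\frac\beta e\exp\Big(-\frac{2D}{\beta\eta}\Big),$$
and define $\theta$ by $1024\,e^{D/4}\sqrt{2\theta}=\eta^2\tau$. Then
$$m\le L,\qquad(m-1)\mu^2\le\eta/2,\qquad\gamma:=m\mu^2\le D/2.$$
Moreover $\ln(1/\theta)=O(D^2/\eta^3)$, so the exposure $m\ell/\theta$ is as claimed.

*Few blocks fail.* Say that block $g$ *fails* if $\rho_g<e^{-\eta/4}$. In the notation of the proof of Lemma 15, failure implies $\xi_g\ge\eta/16$. By (4), it has probability at most $256\,\mathbb E[h_g^2]/\eta^2$.

Lemma 16 gives $\mathbb E[1/\Lambda_g]\le\mathbb E[1/\Gamma_g]\le e^\gamma$. By Cauchy–Schwarz, (3), and $h^2\le2$,
$$\mathbb E\,h^2(K_v,K)\le\sqrt{\mathbb E[1/\Lambda_g]\;\mathbb E[\Lambda_gh^4(K_v,K)]}\le\sqrt{2e^\gamma\kappa_g(v)}.$$
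Also $\mathbb E\,h^2(K_u,K)\le\min(2,\kappa_g(u))\le\sqrt{2\kappa_g(u)}$. Together these give
$$\mathbb E[h_g^2]\le4e^{D/4}\sqrt{\kappa_g(u)+\kappa_g(v)}.$$
By (2) and concavity of the square root, the average failure probability is at most $\tau$. Failures are independent. By the Chernoff bound, the probability that at least $\beta m$ blocks fail is at most
$$(e\tau/\beta)^{\beta m}=e^{-2Dm/\eta}\le\delta.$$

*Discarding the failed blocks.* Let $s=\lfloor\beta m\rfloor$, and define the concave function
$$\operatorname{trim}(y)=\frac1m\min_{|J|=m-s}\ \sum_{g\in J}y_g.$$
If at most $s$ blocks fail, then $\bar\psi\ge e^{-\eta/4}\operatorname{trim}(\Lambda)$. Lemma 16 now gives
$$\mathbb E\big(1-e^{\epsilon+\eta}\bar\psi\big)_+\le\delta+\mathbb E\big(1-e^{\epsilon+3\eta/4}\operatorname{trim}(\Gamma)\big)_+ .\tag{6}$$

*Recovering the Gaussian profile.* By Gaussian concentration, with probability at least $1-\delta$,
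$$\|(Z_1,\dots,Z_m)\|_2\le\sqrt\gamma\,(\sqrt m+\sqrt{2L}).$$
Assume this event. For any $J$ of size $m-s$, Cauchy–Schwarz gives
$$\frac1{m-s}\sum_{g\in J}Z_g-\bar Z=\frac1{m-s}\sum_{g\notin J}(\bar Z-Z_g)\le2\sqrt{\beta/m}\;\|(Z_1,\dots,Z_m)\|_2.$$
The right side is at most $2\sqrt\beta(\sqrt\gamma+\mu\sqrt{2L})\le6\sqrt{\beta D}=\eta/4$. By the inequality of arithmetic and geometric means,
$$\operatorname{trim}(\Gamma)\ge(1-\beta)\,e^{-\bar Z-m\nu^2/2-\eta/4}\ge e^{-\bar Z-\nu^2/2-3\eta/4}.$$
The last step uses $1-\beta\ge e^{-\eta/4}$ and $(m-1)\nu^2/2\le\eta/4$.

Since $\bar Z\sim\mathcal N(0,\nu^2)$, the expectation on the right of (6) is at most
$$\delta+\mathbb E\big(1-e^{\epsilon-\nu^2/2-\bar Z}\big)_+=\delta+\delta_\nu(\epsilon)\le2\delta.$$
Thus (6) is at most $3\delta$. ◀

**Proof of Proposition 6.** If the two values of a fair bit are not $(\epsilon,\delta)$-indistinguishable, that individual contributes at least $1/2$ to the exposure.

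For the first part, publish the AND of each of $\ell$ disjoint groups of $s=\lfloor\log_2(1/\delta)\rfloor$ bits. The $\ell$ partial ANDs determine the summary. A group's AND equals $1$ with probability $2^{1-s}\ge2\delta$ if a given member holds $1$, and with probability zero if she holds $0$.

For the second part, let $s$ be the largest even integer at most $L/(64\epsilon^2)$, and let each count cover $s+1$ bits. A member must be hidden by the sum $Q\sim\mathrm{Bin}(s,1/2)$ of the others. Let $E=\{y:y\ge(s+1)(1+\epsilon)/2\}$. For integers $y\in E$ with $y\le s$,
$$\frac{\Pr[Q+1=y]}{\Pr[Q=y]}=\frac y{s+1-y}\ge\frac{1+\epsilon}{1-\epsilon}\ge e^{2\epsilon}.$$
Consequently
$$\Pr[Q+1\in E]-e^\epsilon\Pr[Q\in E]\ge\frac\epsilon2\Pr\big[Q\ge s(1+\epsilon)/2\big].$$
For even $s$ and integers $0\le t\le s/8$, we have $\Pr[Q\ge s/2+t]\ge e^{-16t^2/s}/15$ [21, Proposition 7.3.2]. The hypotheses give $\epsilon s\ge2$, so $t=\lceil\epsilon s/2\rceil\le\epsilon s$ is allowed. The difference above is then at least $(\epsilon/30)\delta^{1/4}\ge\delta^{3/4}>\delta$. Hence the exposure is at least $k(s+1)/2$. ◀

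## C Proofs for Sections 4 and 6

**Proof of Lemma 10.** In the first case, the summary of $x_T$ is determined by the partial counts, which lie in $\{0,\dots,n\}^k$. In the second, it is determined by the state of the algorithm after reading $T$ in a fixed order. In the third, it is determined by the tuple of summaries for $P_1,\dots,P_k$. ◀

**Proof of Proposition 12.** Append $(z_j(X_j))_{j\in T}$ to $Y_T$ throughout Section 5. The chain rule in Lemma 14 is unchanged, and $(V_g^w,W_g)$ determines the enlarged release. If $z_i(u)=z_i(v)$, then $U_g^u$ and $U_g^v$ are obtained by the same function from the records in $R_g$ and the noisy sum. Their densities therefore have a common support, and $\Lambda_g=\mathbb E[\Gamma_g\mid U_g^u]$ as before. So Lemmas 15 and 16 and the estimates (3) and (4) hold, and the proofs in Appendix B apply. ◀

**Proof of Corollary 17.** Let $B$ be the set of unprotected individuals. Consider the release computed from the records of $B$ alone, including all of the Gaussian noise in the second part. Its counts have $k\log_2(|B|+1)$-bit summaries.

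The full release is this smaller release plus an independent vector. So no member of $B$ is protected in the smaller release either, and each contributes at least $p$ to its exposure. Theorem 5 or Theorem 8 gives $|B|\le300\,t\log_2(|B|+1)$. Hence $|B|=O(t\log t)$. ◀

**Proof of Corollary 18.** By Theorem 5, some $i$ has $\Pr[X_i\in B_i]\le\beta$. By symmetry we may take $i=1$. Fix $u\notin B_1$, and average the inequality $\Pr[O_{1,u}\in E]\le e^\epsilon\Pr[O_{1,v}\in E]+\delta$ over $v$ distributed as $X_1$ conditioned on $X_1\notin B_1$. The result follows because
$$\Pr[P(X)\in E\mid X_1\notin B_1]\le\frac{\Pr[P(X)\in E]}{1-\beta}.$$
◀
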